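# The Size of Complete Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-search algorithms for inverse reinforcement learning avoid compounding errors when the policy class is *reward-agnostic policy complete*, meaning that it can approximate the greedy improvement of its own policies under every candidate reward. We ask how large such a class must be. With one reward, a single policy suffices. We prove that two rewards can force a class that is doubly exponential in the horizon $H$. For exact completeness with $m$ rewards, the worst-case minimum size is precisely $m^{2^{H-1}}$. Approximation offers little relief. We construct an MDP with three actions and two rewards, whose optimal policies differ at one state, in which every class of log-size at most $2^{H^{0.99}}$ has completeness error $\Omega(H)$, the largest possible order. The proof makes policy improvement simulate a fault-tolerant circuit on a depth-robust graph. A second construction gives a doubly exponential bound for convex classes. Finally, we show that the blow-up disappears when the choices offered at each timestep may depend on the choices already made at later timesteps.

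## 1 Introduction

Efficient inverse reinforcement learning (IRL) replaces exploration by local search from the states that an expert visits (Swamy et al., 2023). Espinosa-Dice et al. (2025) extended this approach to experts outside the learner's policy class $\Pi$. In place of realizability they use the *reward-agnostic policy completeness error* $\epsilon_\Pi\in[0,H]$, which measures how well $\Pi$ approximates greedy improvement under the worst reward in a class $\mathcal R$. Misspecification contributes $H\epsilon_\Pi$ to the imitation gap of their algorithm, `GUITAR`. Errors therefore do not compound when $\epsilon_\Pi=O(1)$.

A class used in such a guarantee has to meet two demands. It must be rich enough to be complete, and it must be small enough to be searched with a modest number of samples. These demands pull against each other, because each policy added to $\Pi$ creates new greedy improvements that must be added too.

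The tension is invisible when the environment and the reward are fixed, since the class containing only an optimal policy is complete. It first appears in the reward-agnostic setting. A class must then contain a good policy for one reward, the improvement of that policy under another reward, and so on. This leads to our question:

> *If the policy class may be tailored to the MDP, how large must it be for its reward-agnostic completeness error to be small?*

For value functions the answer is benign: closing a class under Bellman backups for $m$ rewards takes at most $m^H$ functions per timestep. Policies behave differently. Local search selects a decision rule for each timestep separately, so the greedy rule at one step responds to every *combination* of later rules.

> **Contribution 1.** We determine the worst-case size of the smallest exactly complete class. For $m$ rewards it is $m^{2^{H-1}}$.

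An exact count could be misleading. Many of these rules might be nearly equivalent, and an approximately complete class can merge them. It can also give up on entire timesteps in order to interrupt the growth. Our main result shows that neither strategy works in general.

> **Contribution 2.** We construct an MDP with two rewards in which every class of polynomial log-size, and even of log-size $2^{H^{0.99}}$, has completeness error $\Omega(H)$. In a variant, error $o(H/\log H)$ requires log-size $2^{\Omega(H)}$.

We then examine which way of combining policies is responsible.

> **Contribution 3.** We show that convexity alone also forces metric entropy $2^{\Omega(H)}$ when $\epsilon_\Pi=O(1)$. In contrast, if the rules offered at each timestep may depend on the later rules, polynomial log-size always suffices and the guarantee of `GUITAR` is retained.

All proofs are in the appendices.

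## 2 Related Work

**Policy Completeness.** Closure under policy improvement underlies global guarantees for Conservative Policy Iteration (Kakade & Langford, 2002), Policy Search by Dynamic Programming (PSDP; Bagnell et al., 2003), and policy gradient methods (Scherrer & Geist, 2014; Bhandari & Russo, 2024). The closest results concern whether the assumption can be dropped. Krishnamurthy et al. (2025) give exponential sample lower bounds for agnostic learning with resets, and Li (2026) extends them to classes that contain an optimal policy. These works treat the class as given. We bound the cost of *satisfying* the assumption, over all possible classes. We know of no earlier bound of this kind.

**Value-Based Representations.** A finite model class can be converted into a Bellman-complete value class with a mild increase in log-size (Chen & Jiang, 2019; Jiang & Xie, 2025). Our results rule out the corresponding statement for policy completeness, and Section 6 adapts their construction to a weaker condition. Viano et al. (2026) show that queries to the expert let value realizability replace policy realizability. Dong et al. (2020) and Feng & Zhong (2024) show that an individual optimal policy or value function can be hard to represent. In our main construction the optimal policies are trivial, and the obstacle is the number of other policies required.

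**Circuits and Depth-Robust Graphs.** Fearnley & Savani (2015) used exact policy iteration to evaluate circuits. Our circuits must also tolerate errors, for which we borrow signal restoration by majority (von Neumann, 1956) and hashing by random signed sums (Charikar, 2002). To survive the loss of whole timesteps, we use depth-robust graphs (Erdős et al., 1975; Schnitger, 1983; Alwen et al., 2017).

## 3 Policy Completeness with Unknown Rewards

**Notation.** We consider a finite MDP with horizon $H$, action set $\mathcal A$, and per-step rewards in $[0,1]$. States are layered, so a state determines its timestep. A policy is a sequence $\pi=(\pi_1,\dots,\pi_H)$ of possibly stochastic *rules*, one for each layer. We write $Q^\pi_r$ for its action-value function under reward $r$, and $J(\pi,r)$ for its expected return. The expert $\pi_E$ has state distribution $\rho_h$ at layer $h$. Policy and reward classes are nonempty and compact.

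**Completeness Error.** The amount by which $\pi'$ falls short of the greedy improvement of $\pi$ at layer $h$ is
$$\Delta_h(\pi'\mid\pi,r)=\mathbb E_{s\sim\rho_h}\Big[\max_{a}Q^\pi_r(s,a)-\mathbb E_{a\sim\pi'(\cdot\mid s)}Q^\pi_r(s,a)\Big].$$

**Definition 3.1** (Espinosa-Dice et al., 2025, Definitions 4.1 and 4.2). The reward-agnostic policy completeness error of $\Pi$ is
$$\epsilon_\Pi=\max_{\pi\in\Pi,\;r\in\mathcal R}\ \min_{\pi'\in\Pi}\ \frac1H\sum_{h=1}^H\Delta_h(\pi'\mid\pi,r).$$

**Splices and Mixtures.** Let $\Pi_h$ be the set of layer-$h$ rules of policies in $\Pi$. We call the elements of $\Pi^H=\Pi_1\times\dots\times\Pi_H$ *splices*. PSDP outputs a splice, and the analysis of `GUITAR` applies completeness to that output. The quantity it needs is therefore $\epsilon_{\Pi^H}$, which we study here and in Section 4. Requiring a single $\pi'\in\Pi$ to serve all layers would only increase this quantity.

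Espinosa-Dice et al. (2025) also assume that $\Pi$ is convex, that is, closed under statewise mixtures. Section 5 studies $\epsilon_\Pi$ under this assumption alone.

**Size.** To cover infinite classes, we measure size by metric entropy at a fixed scale. Let
$$\mathrm{dist}_h(\pi,\pi')=\mathbb E_{s\sim\rho_h}\mathrm{TV}\big(\pi(\cdot\mid s),\pi'(\cdot\mid s)\big).$$
Define $\mathrm{Ent}(\Pi)$ as the maximum of $\log_2|P|$ over layers $h$ and subsets $P\subseteq\Pi$ whose pairwise $\mathrm{dist}_h$ exceeds $10^{-4}$. Then $\mathrm{Ent}(\Pi)\le\log_2|\Pi|$. A class with $d$ parameters in $[-1,1]$, on which the action distributions depend $\Lambda$-Lipschitzly in the sup norm, has $\mathrm{Ent}(\Pi)=O(d\log(2+\Lambda))$.

### 3.1 Exact Completeness Is Doubly Exponential

**Theorem 3.2** (Size of Exactly Complete Classes). *Let $H,m\ge1$.*

1. *For every MDP and every set $\mathcal R$ of $m$ rewards, some class with $|\Pi|\le m^{2^{H-1}}$ has $\epsilon_{\Pi^H}=0$ for every expert.*
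2. *There are an MDP with two actions and deterministic transitions, an expert, and $m$ rewards such that $\epsilon_{\Pi^H}=0$ implies $|\Pi|\ge m^{2^{H-1}}$.*

A greedy rule is specified by a reward and by one rule for each later layer. This gives the recursion $n_h=m\prod_{k>h}n_k$, whose exponent doubles at every step. The second part shows that all these rules can be distinct.

That construction relies on exponentially small advantages, so it says nothing about approximate completeness. For this we need a different one.

## 4 The Cost of Approximate Completeness

### 4.1 Small Classes Have Error of the Largest Possible Order

**Theorem 4.1** (Size of Approximately Complete Classes). *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all sufficiently large $H$. There is an MDP with horizon $H$, three actions, $2^{O(H)}$ states, a deterministic expert, and two rewards $r^0,r^1$ such that, for every $\mathcal R\supseteq\{r^0,r^1\}$ and every $\Pi$,*
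$$\mathrm{Ent}(\Pi)\le 2^{cH^{1-\gamma}}\quad\Longrightarrow\quad\epsilon_{\Pi^H}\ge cH.\tag{1}$$
*There is another such MDP in which*
$$\mathrm{Ent}(\Pi)\le 2^{cH}\quad\Longrightarrow\quad\epsilon_{\Pi^H}\ge cH/\log H.\tag{2}$$
*In both, the expert is optimal for $r^0$, and changing its action at one state makes it optimal for $r^1$.*

**Error.** Every class has error at most $H$, so the error in (1) is optimal up to a constant. In this MDP, **the misspecification term in the guarantee of `GUITAR` is $\Omega(H^2)$ for every class of polynomial log-size.** This includes classes that contain the expert and both optimal policies.

**Size.** By (2) and Theorem 3.2, the worst-case log-size needed for error $O(1)$ with two rewards is $2^{\Theta(H)}$. Polynomially many parameters with a singly exponential Lipschitz constant cannot supply this.

**Known Rewards.** The bound also applies to ordinary reinforcement learning, where the class is chosen before the dynamics are known.

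**Corollary 4.2** (Two Candidate Environments). *Implications (1) and (2) also hold for a single reward and two MDPs whose transitions differ at only one timestep, with $\epsilon_{\Pi^H}$ replaced by the larger of its values in the two MDPs.*

### 4.2 Why Can't a Small Class Stop the Growth?

A class with a positive error budget has two ways to resist the recursion of Theorem 3.2.

**Merging Nearby Rules.** The class can use one rule in place of several similar ones. If distances shrank at each step, merging would eventually absorb the growth. We therefore make greedy improvement *amplify* distances. The greedy action at a state is a signed majority of actions taken at a constant number of later states. Majority turns a small disagreement rate into a larger one, which compensates for the merging.

**Abandoning Timesteps.** With error $\Omega(H)$, the class can ignore completeness on a constant fraction of the layers. This would cut any chain of consecutive layers into short pieces. We let non-expert actions jump ahead in time along the edges of a graph that cannot be cut in this way.

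A directed acyclic graph (DAG) is *$(e,D)$-depth-robust* if, after any set of at most $e$ vertices is deleted, a directed path with at least $D$ vertices remains.

**Theorem 4.3** (From Graphs to MDPs). *There is an absolute constant $c_0>0$ with the following property. Let $G$ be an $(e,D)$-depth-robust DAG with $N$ vertices and in-degree at most two, and let $H\ge24N$. Then there is an MDP with horizon $H$, and with actions, states, expert and rewards as in Theorem 4.1, such that every $\Pi$ satisfies*
$$\epsilon_{\Pi^H}\le c_0e\quad\Longrightarrow\quad\mathrm{Ent}(\Pi)\ge2^{D-1}.$$

The proof assigns to each vertex the number of well-separated rules that $\Pi$ contains there. A vertex is *bad* if this number is below two, or fails to exceed the square of a nontrivial number at one of its in-neighbors. Two random splices incur a constant expected error at every bad vertex simultaneously. Small error therefore leaves a long path without bad vertices, along which the number of rules is repeatedly squared. Theorem 4.1 follows from known depth-robust graphs.

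## 5 Are Mixtures Cheaper Than Splices?

If a class need not be closed under any way of combining policies, completeness is cheap. Let $\Gamma_r$ denote greedy improvement under $r$, with fixed tie-breaking. The layer-$h$ rule of $\Gamma_r\pi$ depends only on the later rules of $\pi$, so $\Gamma_{r_1}\cdots\Gamma_{r_H}\pi$ does not depend on $\pi$. These at most $m^H$ policies form a class with $\epsilon_\Pi=0$.

Local search immediately leaves such a class. PSDP leaves it by splicing, and Conservative Policy Iteration leaves it by mixing. Mixing turns out to be expensive as well.

**Theorem 5.1** (Size of Convex Complete Classes). *There is an absolute constant $c>0$ such that, for every $H\ge2$, there is an MDP with three actions, $2^{O(H)}$ states, a deterministic expert, and reward class $\mathcal R=\mathrm{conv}\{r^0,r^1\}$ in which every convex $\Pi$ satisfies*
$$(1+\epsilon_\Pi)\,\log_2\big(2+\mathrm{Ent}(\Pi)\big)\ \ge\ cH.$$

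Here Definition 3.1 is applied to $\Pi$ itself, and both $\Pi$ and $\mathcal R$ are convex. **The condition $\epsilon_\Pi=O(1)$ again forces metric entropy $2^{\Omega(H)}$.** The proof shows that such a class approximately encodes every Boolean function of $\Omega(H)$ state bits.

## 6 Completeness at Polynomial Cost

When PSDP selects a rule for layer $h$, all later rules have already been fixed. It needs only a good response to that particular suffix. This suggests a weaker condition.

A *menu system* offers a finite nonempty set of rules for layer $H$. Recursively, for each suffix $\pi_{h+1:H}$ chosen from its menus, it offers a finite nonempty set $\Pi_h(\pi_{h+1:H})$ of rules for layer $h$. Its *width* $B$ is the size of its largest menu, so it generates at most $B^H$ policies. Its error is
$$\epsilon_{\rm menu}=\max_{\pi,\;r\in\mathcal R}\ \frac1H\sum_{h=1}^H\ \min_{\pi'\in\Pi_h(\pi_{h+1:H})}\Delta_h(\pi'\mid\pi,r),$$
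where $\pi$ ranges over the generated policies. Menus that ignore the suffix recover $\epsilon_{\Pi^H}$.

**Proposition 6.1** (Small Menus Suffice). *Let $\mathcal R$ be the convex hull of $m$ rewards, and let $\alpha>0$.*

1. *For any $K$ candidate MDPs on the same states and actions, some menu system of width at most $K(1+\lceil2mH/\alpha\rceil)^m$ has $\epsilon_{\rm menu}\le\alpha$ in every candidate, for every expert.*
2. *Given any menu system, run `GUITAR` for $n$ rounds with exact returns and exponential weights on the $m$ rewards. At each layer, let PSDP select a rule whose expected $Q$-value under $\rho_h$ is within $\alpha$ of the best in the current menu. The trajectory-level average $\bar\pi$ of its policies satisfies*
$$\max_{r\in\mathcal R}\big[J(\pi_E,r)-J(\bar\pi,r)\big]\le H\epsilon_{\rm menu}+H\alpha+H\sqrt{2\ln m/n}.$$

One selection succeeds with probability $1-\zeta$ using $O(|\mathcal A|^2H^2\alpha^{-2}\log(2B/\zeta))$ rollouts, which is polynomial for the menus in part 1. Thus **the blow-up in Theorem 4.1 comes from fixing the available rules before the suffix is known.**

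## 7 Discussion

One bit of uncertainty about the reward or the dynamics can raise the size of the smallest complete class from one to $2^{2^{\Omega(H)}}$. A guarantee that assumes completeness and is polynomial in $\log|\Pi|$ can therefore be exponential in the horizon for every admissible class.

Our lower bounds concern the assumption and do not show that learning is hard. The experts in Theorems 4.1 and 5.1 play a constant action, and structured MDPs can have small complete classes. The bounds are also asymptotic: we have not optimized constants, and our $c_0$ is below $10^{-30}$.

We do not know whether a single MDP can force error $\Omega(H)$ for all classes of entropy up to $2^{cH}$. Theorem 4.3 cannot give this, because a DAG of bounded in-degree cannot have both $e$ and $D$ linear in $N$ (Valiant, 1977). For convex classes of polynomial entropy, a logarithmic gap remains between our bound of $\Omega(H/\log H)$ and the trivial bound of $H$.

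## A Proofs of Section 3

### A.1 Proof of Theorem 3.2

**Upper Bound.** Work backward from layer $H$. For each reward and each suffix in $\Pi_{h+1}\times\dots\times\Pi_H$, put into $\Pi_h$ one rule that is greedy at every state. Then $|\Pi_h|\le m\prod_{k>h}|\Pi_k|$, so $|\Pi_h|\le m^{2^{H-h}}$ by induction. Since layers are disjoint, some class of at most $m^{2^{H-1}}$ policies has exactly these sets of rules.

**Lower Bound.** A *context* is a tuple $\omega=(F_1,\dots,F_H)$ of functions $F_h:[m]\times\{0,1\}^{H-h}\to\{0,1\}$. It is drawn uniformly at the start. The state at layer $h$ is $(\omega,a_1,\dots,a_{h-1})$. The expert acts uniformly, so each $\rho_h$ has full support. Reward $i\in[m]$ is paid at the last step and equals
$$2^{-H}\sum_{h=1}^H2^{h-1}\,\mathbf 1\{a_h=F_h(i,a_{h+1},\dots,a_H)\}.$$

Let $T_H=[m]$ and $T_h=[m]\times T_{h+1}\times\dots\times T_H$, so that $|T_h|=m^{2^{H-h}}$. For $\tau=(i,\tau_{h+1},\dots,\tau_H)\in T_h$, define the rule
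$$f_\tau(\omega)=F_h\big(i,f_{\tau_{h+1}}(\omega),\dots,f_{\tau_H}(\omega)\big).$$
It ignores past actions and depends only on $F_h,\dots,F_H$.

Suppose that $\epsilon_{\Pi^H}=0$. We show by backward induction that the rules $f_\tau$, $\tau\in T_h$, lie in $\Pi_h$ and are distinct.

Consider reward $i$ and a splice with later rules $f_{\tau_{h+1}},\dots,f_{\tau_H}$. Changing $a_h$ does not change the later actions, so it affects only the terms of the reward with index at most $h$. Term $h$ has weight $2^{h-1}$, which exceeds the total weight of the earlier terms. Hence $f_\tau(\omega)$ is the unique greedy action at every state, and $f_\tau\in\Pi_h$.

If $\tau\ne\tau'$, the induction hypothesis gives $F_{h+1},\dots,F_H$ for which the two arguments of $F_h$ differ. Some $F_h$ separates these arguments, so $f_\tau\ne f_{\tau'}$. Thus $|\Pi|\ge|T_1|$. ∎

## B Proofs of Section 4

**Two-Goal MDPs.** Both remaining lower bounds use the following format. Decisions are made in the first $L\le H/2$ layers. There are three absorbing tracks: two goals $\top_0,\top_1$ and a failure $\bot$. Every trajectory is absorbed by layer $L+1$. For $p\in\{0,1\}$, reward $r^p$ pays one per step on $\top_p$ at layers $L+1,\dots,H$, and zero elsewhere.

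Let $U_p^\pi(s)$ and $U_p^\pi(s,a)$ be the probabilities of reaching $\top_p$ under $\pi$. At decision states,
$$Q^\pi_{r^p}=(H-L)\,U^\pi_p,\qquad U^\pi_0+U^\pi_1\le1.\tag{3}$$
A *jump* to a later layer passes through waiting states that remember the destination and ignore actions.

**Constants.** In this appendix, distances between Boolean functions are normalized Hamming distances, and
$$q=2501,\qquad\delta=\frac1q,\qquad\eta=\frac1{24q^2},\qquad\kappa=\frac{\eta^3}{32(q+1)}.$$
Let $\Theta=\{\pm i\eta/2:1\le i\le1/\eta\}\subset[-\frac12,\frac12]$.

### B.1 Construction

A *query* to a finite set $Y$ is a tuple $z=((y_1,\xi_1),\dots,(y_q,\xi_q))\in(Y\times\{\pm1\})^q$. Its *negation* flips every $\xi_i$. For $F:Y\to\{\pm1\}$, let $\mathrm{Maj}_F(z)=\mathrm{sign}\sum_i\xi_iF(y_i)$.

**Lemma B.1** (Distance Amplification). *For every integer $T\ge2|Y|/\eta^2$, there is a list of $T$ queries and their $T$ negations such that, for $z$ uniform on the list:*

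1. *Every $\varphi:Y\to[0,4]$ satisfies $\mathbb E_z\frac1q\sum_i\varphi(y_i)\le\frac1{|Y|}\sum_{y}\varphi(y)+4\eta$.*
2. *If $F$ and $F'$ are at distance more than $\delta/3$, then $\Pr_z[\mathrm{Maj}_F(z)\ne\mathrm{Maj}_{F'}(z)]>6\delta$.*

*Proof.* First let $z$ be uniform over all queries, and let $F,F'$ be at distance $d$. The signs $\xi_iF(y_i)$ are independent and uniform. Replacing $F$ by $F'$ flips each of them independently with probability $d$. By Lemma E.2, the probability that the majority changes is nondecreasing in $d$.

At $d=1/(3q)$, exactly one sign flips with probability $qd(1-d)^{q-1}\ge2/9$. The other $2500$ signs sum to zero with probability at least $1/71$, since $\binom{2k}{k}4^{-k}\ge1/(2\sqrt k)$. The majority therefore changes with probability at least $2/639>7\delta$.

Now sample $T$ independent queries. For each $Z\subseteq Y$, consider the empirical mean of $\frac1q\sum_i\mathbf 1\{y_i\in Z\}$. For each pair $F,F'$, consider the empirical disagreement rate of the majorities. By Hoeffding's inequality, the probability that any of the former exceeds its expectation by $\eta$, or any of the latter falls short by $\eta$, is at most
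$$(2^{|Y|}+4^{|Y|})\,e^{-4|Y|}<1.$$
Fix a sample for which neither happens. This gives part 2, and integrating over the level sets of $\varphi$ gives part 1. Adding the negations changes none of these statistics. ∎

**The Graph.** Replace each vertex $w$ of $G$ by $(w,0)$ and $(w,1)$. Replace each edge $w\to w'$ by the two edges $(w,1-p)\to(w',p)$. We call $p$ the *color* of $(w,p)$. The new graph is still $(e,D)$-depth-robust, since a deleted set can be projected to $G$ and a surviving path can be lifted back.

From now on we work with this graph. The in-neighbors of a vertex are its *inputs*. There are at most two, and they have the opposite color.

**States.** Order the $2N$ vertices so that each comes earlier in time than its inputs. Vertex $v$ occupies six consecutive layers: three *slots* $(v,1),(v,2),(v,3)$, each followed by a *guard*. Thus $L=12N$. A guard has one decision state, and each slot of $v$ is a copy of a set $X_v$.

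If $v$ has no inputs, let $X_v=\Theta$. Otherwise, for each input $u$, let $Y_u$ be the disjoint union of the three slots of $u$. Apply Lemma B.1 to $Y_u$ with $T=2\max_{u'}|Y_{u'}|/\eta^2$, the maximum being over the inputs of $v$. Let $X_{v,u}$ consist of the pairs $(z,\theta)$, where $z$ is an entry of the resulting list and $\theta\in\Theta$. Repeated entries give distinct states.

Let $X_v$ be the disjoint union of the sets $X_{v,u}$, so that each makes up at least half of $X_v$. The sizes grow by at most a constant factor per vertex, so there are $2^{O(H)}$ states in total.

**Transitions.** The actions are $+1$, $-1$ and $\star$. The initial state is uniform on the first slot.

At a guard, $+1$ leads to $\top_0$ and $-1$ leads to $\top_1$. Action $\star$ leads to a uniform state of the next slot, or to $\top_0$ from the last guard.

At a slot state $x=(z,\theta)$ of color $p$, action $\star$ leads to the following guard. An action $a\in\{\pm1\}$ has three possible outcomes:

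- With probability $1/2$, it leads to $\top_{1-p}$ if $a=+1$, and to $\bot$ if $a=-1$.
- With probability $1/2-\eta$, it leads to $\top_p$.
- With probability $\eta$, it runs a *test*.

A test draws $i$ uniformly from $\{0,\dots,q\}$ and proceeds as follows:

- If $i\ge1$ and $\xi_i=a$, it jumps to $y_i$.
- If $i\ge1$ and $\xi_i\ne a$, it leads to $\top_p$ with probability $1/4$, and otherwise to $\bot$. At a vertex without inputs, this case is used for every $i\ge1$.
- If $i=0$, it leads to $\top_p$ with probability $(2+a\theta)/8$, and otherwise to $\bot$.

**The Expert.** The expert always plays $\star$. It visits every guard and is uniformly distributed on every slot. It reaches $\top_0$ with certainty from every decision state. If it plays $-1$ at the last guard instead, it reaches $\top_1$ with certainty. This proves the optimality claims.

### B.2 Lemmas of Theorem 4.3

A rule *realizes* $f:X_v\to\{\pm1\}$ at a slot of $v$ if it plays $f(x)$ with probability at least $1-\eta$, on average over $x\in X_v$.

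For any policy $\pi$, any vertex $v$ of color $p$, and any $x=(z,\theta)\in X_v$, define
$$W(y)=4U^\pi_p(y)-1,\qquad S(x)=\theta+\sum_{i=1}^q\xi_iW(y_i),\qquad g^\pi_v(x)=\mathrm{sign}\,S(x).$$
The sum is omitted if $v$ has no inputs, and ties are broken by the sign of $\theta$.

**Lemma B.2** (Improvement Computes Majorities).

1. *At every slot of $v$, the action $g_v^\pi(x)$ maximizes $U_p^\pi(x,\cdot)$ over $\{\pm1\}$. It does so with margin at least $2\kappa/\eta$ on all but an $\eta/2$ fraction of $X_v$.*
2. *The function $g_v^\pi$ equals $+1$ on exactly half of $X_v$.*
3. *Suppose that $\pi$ realizes $f_1,f_2,f_3$ at the three slots of an input $u$, and let $F=(f_1,f_2,f_3):Y_u\to\{\pm1\}$. Then $g_v^\pi$ is within distance $\delta$ of $\mathrm{Maj}_F$ on $X_{v,u}$.*

*Proof.* Only the test contributes to the difference between the two actions, so
$$U^\pi_p(x,+1)-U^\pi_p(x,-1)=\frac{\eta}{q+1}\Big[\frac\theta4+\sum_i\xi_i\Big(U^\pi_p(y_i)-\frac14\Big)\Big]=\frac{\eta\,S(x)}{4(q+1)}.$$
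For each query, at most one of the $2/\eta$ values of $\theta$ gives $|S(x)|<\eta/4$. For the others the margin is at least $\eta^2/(16(q+1))=2\kappa/\eta$. This proves part 1.

Negating both the query and $\theta$ pairs up the states of $X_v$ and negates $g_v^\pi$. This proves part 2.

For part 3, recall that $u$ has color $1-p$. For $y\in Y_u$ and $a\in\{\pm1\}$, the transitions give $4U^\pi_p(y,a)-1\in a+[0,4\eta]$. For every action, this quantity lies in $[-1,3]$. Hence $\varphi=|W-F|$ takes values in $[0,4]$ and satisfies
$$\varphi(y)\le4\eta+4\big(1-\pi(F(y)\mid y)\big).$$
Its mean on $Y_u$ is at most $8\eta$, so Lemma B.1 gives $\mathbb E_z\sum_i\varphi(y_i)\le12q\eta$. By Markov's inequality, $\sum_i\varphi(y_i)<1/2$ on all but a $24q\eta=\delta$ fraction of queries. On these queries, $S(x)$ differs by less than one from the odd integer $\sum_i\xi_iF(y_i)$, so the two have the same sign. ∎

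**Counting Rules.** Fix a class $\Pi$. Call $f$ *available* at a slot if some policy in $\Pi$ realizes it there. Let $P_{v,k}$ be a largest set of functions available at slot $(v,k)$ whose pairwise distances exceed $\delta$. It may be empty. By maximality, every available function is within $\delta$ of a member of $P_{v,k}$.

Let $M_v=\min_k|P_{v,k}|$. Policies realizing distinct members of $P_{v,k}$ are more than $\delta-2\eta>10^{-4}$ apart at that layer. Therefore
$$M_v\le2^{\mathrm{Ent}(\Pi)}.\tag{4}$$

**Two Random Splices.** For $h\le L$, let
$$\ell_h(\pi,p)=\frac1{H-L}\min_{\pi'\in\Pi}\Delta_h(\pi'\mid\pi,r^p).$$
By (3), this is the error at layer $h$ measured in units of $U_p$. Since $H-L\ge H/2$, every splice $\pi$ satisfies
$$\sum_{h\le L}\ell_h(\pi,p)\le2\epsilon_{\Pi^H}.\tag{5}$$

For each $p\in\{0,1\}$, we build a random splice $\pi^p\in\Pi^H$. At each slot with $P_{v,k}\neq\emptyset$, draw a member of $P_{v,k}$ uniformly and independently, and use a rule from $\Pi$ that realizes it. At the other slots, and after layer $L$, use any rule from $\Pi$. Then process the guards from last to first. At each guard, use a rule from $\Pi$ that maximizes $U_{1-p}$ given the later rules.

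Some action at a guard has $U_{1-p}=1$. Hence, if the guard $s$ lies at layer $h+1$,
$$U^{\pi^p}_p(s)\le1-U^{\pi^p}_{1-p}(s)=\ell_{h+1}(\pi^p,1-p).\tag{6}$$
For the slot $(v,k)$ at layer $h$, define its *charge*
$$Z^p_{v,k}=\ell_h(\pi^p,p)+\ell_{h+1}(\pi^p,1-p).$$
Applying (5) to both splices and both rewards gives
$$\sum_{v,k,p}Z^p_{v,k}\le8\epsilon_{\Pi^H}.\tag{7}$$

**Lemma B.3** (A Small Charge Makes a Function Available). *Suppose that $Z^p_{v,k}\le\kappa$. If $v$ has color $p$, then $g_v^{\pi^p}$ is available at $(v,k)$. Otherwise, the constant function $+1$ is available there.*

*Proof.* All values refer to $U_p^{\pi^p}$. By (6), action $\star$ has value at most $\kappa$ throughout the slot. Let $\pi'\in\Pi$ attain the minimum in $\ell_h(\pi^p,p)\le\kappa$.

If $v$ has color $p$, both actions $\pm1$ have value at least $1/2-\eta$. By Lemma B.2, $g_v^{\pi^p}(x)$ beats both other actions by at least $2\kappa/\eta$ outside an $\eta/2$ fraction of states. So $\pi'$ deviates from it with average probability at most $\eta/2+\kappa/(2\kappa/\eta)=\eta$.

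If $v$ has color $1-p$, action $+1$ has value at least $1/2$, and action $-1$ has value at most $\eta$. So $+1$ beats both other actions by at least $1/4$, and $\pi'$ deviates from it with average probability at most $4\kappa\le\eta$. ∎

Call $v$ *bad* if $M_v\le1$, or if it has an input $u$ with $M_u\ge2$ and $M_v\le M_u^2$.

**Lemma B.4** (Few Bad Vertices). *There are at most $16\epsilon_{\Pi^H}/\kappa$ bad vertices.*

*Proof.* Let $v$ be bad, let $p$ be its color, and choose $k$ with $|P_{v,k}|=M_v$. By (7), it suffices to show that $\mathbb E[Z^0_{v,k}+Z^1_{v,k}]\ge\kappa/2$.

**Case 1: $M_v\le1$.** If both charges were at most $\kappa$, Lemma B.3 would make both $g_v^{\pi^p}$ and the constant $+1$ available. They are at distance $1/2>\delta$ by Lemma B.2, which contradicts $|P_{v,k}|\le1$. So the sum of the charges always exceeds $\kappa$.

**Case 2: $M_u\ge2$ and $M_v\le M_u^2$ for an input $u$.** Let $F$ be the triple of functions drawn at the slots of $u$ when building $\pi^p$. It is uniform over at least $M_u^3$ triples. Distinct triples are at distance more than $\delta/3$ on $Y_u$. By Lemma B.1, their majority functions are at distance more than $6\delta$ on $X_{v,u}$.

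Suppose that $Z^p_{v,k}\le\kappa$. Then $g_v^{\pi^p}$ is available, so it is within $\delta$ of some $f\in P_{v,k}$ on $X_v$, and hence within $2\delta$ on $X_{v,u}$. By Lemma B.2, $f$ is within $3\delta$ of $\mathrm{Maj}_F$ on $X_{v,u}$. Each $f$ has this property for at most one triple. Therefore
$$\Pr[Z^p_{v,k}\le\kappa]\le M_v/M_u^3\le1/2,$$
and $\mathbb E Z^p_{v,k}\ge\kappa/2$. ∎

### B.3 Proofs of Theorem 4.3, Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.3.* Let $c_0=\kappa/16$ and suppose that $\epsilon_{\Pi^H}\le c_0e$. By Lemma B.4, at most $e$ vertices are bad. Depth-robustness gives a directed path $v_1\to\dots\to v_t$ with $t\ge D$ that avoids them. Along this path $M_{v_1}\ge2$ and $M_{v_{i+1}}>M_{v_i}^2$. Hence $M_{v_t}\ge2^{2^{D-1}}$, and (4) completes the proof. ∎

*Proof of Theorem 4.1.* Take $N=\lfloor H/24\rfloor$ and apply Theorem 4.3 to the two graphs of Theorem E.1. For sufficiently small $c$ and large $H$, the contrapositives give (1) and (2). ∎

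*Proof of Corollary 4.2.* Use the reward $r^0$. The first MDP is the one above. The second exchanges $\top_0$ and $\top_1$ on the transition into layer $L+1$. In the first $L$ layers, the expert's distributions are unchanged, and the action values in the second MDP equal those of $r^1$ in the first. Later layers contribute no error. So the larger of the two errors equals $\epsilon_{\Pi^H}$ for $\mathcal R=\{r^0,r^1\}$. ∎

## C Proofs of Section 5

### C.1 Construction

We use a two-goal MDP with $L=\lfloor H/2\rfloor$. Layer $j\le L$ has color $j\bmod2$, and its decision states are the strings $x\in\{0,1\}^{L-j+1}$. Write $x'$ for $x$ with its first bit $x_1$ deleted. The initial state is uniform on layer 1.

The actions are $0$, $1$ and $\star$. Action $\star$ leads to a uniform decision state of the next layer, or to $\top_0$ from layer $L$. The expert always plays $\star$, so each $\rho_j$ is uniform.

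Let $\nu=2^{-10}$, $\lambda=2^{-14}$ and $\vartheta(x)=(7-2x_2)/64$. At a layer $j<L$ of color $p$:

- Action $1$ leads to $\top_p$ with probability $3/4$, to $\top_{1-p}$ with probability $1/8$, and to $x'$ with probability $\lambda$.
- Action $0$ leads to $\top_p$ with probability $3/4+(2x_1+1)\nu/8+\lambda\vartheta(x)$.

All remaining probability goes to $\bot$. At layer $L$, actions $0$ and $1$ lead to $\bot$.

**Modes.** For $p\in\{0,1\}$ and $\beta\in\{0,\dots,4\}$, *mode* $(p,\beta)$ is the reward $(r^p+\beta\nu r^{1-p})/(1+\beta\nu)\in\mathcal R$. In this mode we measure values by
$$\widetilde U=U_p+\beta\nu U_{1-p}\in[0,1].$$
By (3), $Q$ is a multiple of $\widetilde U$, with a factor of at least $H/3$.

Fix a convex class $\Pi$ and put $E=1+\epsilon_\Pi$. For each $\pi\in\Pi$, Definition 3.1 supplies a policy $\Gamma_{p,\beta}\pi\in\Pi$ whose *regrets* sum over layers to at most $3E$. Here the regret at a layer is $\Delta_j$ measured in units of $\widetilde U^\pi$. All constants hidden by $O(\cdot)$ below are absolute.

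**Action Values.** Consider mode $(p,\beta)$ and any policy $\pi$. At a layer $j<L$ of color $p$, actions $0$ and $1$ both have value at least $3/4$. Since $\nu/8=2\lambda$,
$$\widetilde U^\pi(x,1)-\widetilde U^\pi(x,0)=2\lambda(\beta-2x_1-1)+\lambda\big(\widetilde U^\pi(x')-\vartheta(x)\big).\tag{8}$$
If $\beta\ne2x_1+1$, the better of the two is therefore $\mathbf 1\{\beta>2x_1+1\}$, by a margin of at least $\lambda$.

At a layer $j<L$ of color $1-p$, the inequality $4\nu+\lambda\le2^{-7}$ gives
$$\widetilde U^\pi(x,a)\in a/8+[0,2^{-7}]\qquad\text{for }a\in\{0,1\}.\tag{9}$$

Call a layer a *wall* for $\pi$ if $\pi$ plays $\star$ there with average probability at most $5/8$. If $j$ has color $p$ and $j+1$ is a wall, then at layer $j$
$$\widetilde U^\pi(x,\star)\le\frac58+\frac38\cdot\frac14=\frac34-\frac1{32}.\tag{10}$$
In that case $\star$ loses at least $1/32$ to both other actions.

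### C.2 Lemmas of Theorem 5.1

**Lemma C.1** (Building Walls). *For each color $p$, there is $\sigma^p\in\Pi$ with*
$$\sum_{j\le L\text{ of color }p}\mathbb E_{x\sim\rho_j}\big[1-\sigma^p(1\mid x)\big]=O(E).$$

*Proof.* Write $\Gamma_p=\Gamma_{p,4}$. Say that $\pi$ *exposes* a layer $j<L$ of color $p$ if $\widetilde U^\pi(x,\star)\le23/32$ there in mode $(p,4)$. By (8), action $1$ then beats both other actions by at least $\lambda$. So $\Gamma_p\pi$ deviates from action $1$ at that layer with probability at most its regret divided by $\lambda$. By (10), a wall exposes the preceding layer.

Fix any $\pi\in\Pi$ and a layer $j\le L-2$ of color $p$. We claim that $\pi$ exposes $j$ or $j+1$. Let $z^i_j=U^\pi_i(x,\star)$ at layer $j$, which does not depend on $x$. If $z^p_j\le1/2$, then $j$ is exposed. Otherwise, note that $z^p_j$ is a convex combination of $z^p_{j+1}$ and values at most $1/4$, by (9). Hence $z^p_{j+1}>1/2$, so $z^{1-p}_{j+1}<1/2$ and $j+1$ is exposed.

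Discard the $O(E)$ layers $j$ for which one of $\Gamma_p\pi$, $\Gamma_{1-p}\pi$ and $\Gamma_p\Gamma_{1-p}\pi$ has regret above $\lambda/4$ at $j$ or $j+1$. For each remaining $j$, there are two cases:

- If $\pi$ exposes $j$, then $\Gamma_p\pi$ plays $\star$ at $j$ with probability at most $1/4$.
- If $\pi$ exposes $j+1$, then $j+1$ is a wall for $\Gamma_{1-p}\pi$. So $\Gamma_p\Gamma_{1-p}\pi$ plays $\star$ at $j$ with probability at most $1/4$.

In both cases $j$ is a wall for $\tau=\frac12\Gamma_p\pi+\frac12\Gamma_p\Gamma_{1-p}\pi\in\Pi$. Thus $\tau$ exposes all but $O(E)$ layers of color $1-p$, and $\sigma^{1-p}=\Gamma_{1-p}\tau$ has the required property. The argument applies to both values of $p$. ∎

We regard a function $f:\{0,1\}^t\to\{0,1\}$ as a function of the first $t$ bits of a state. Its *encoding* $\pi_f$ plays $1$ with probability $(3+f(x)-x_1)/4$, and plays $0$ otherwise. A state is *corrupt* for $(\pi,f)$ if the action distributions of $\pi$ and $\pi_f$ there are at least $2^{-8}$ apart in total variation. Let $I_t(p)$ be the set of layers $j\le L-t$ of color $p$.

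**Lemma C.2** (Every Function Is Encoded). *There is an absolute constant $C\ge1$ with the following property. For every $1\le t<L$, every $f:\{0,1\}^t\to\{0,1\}$ and every color $p$, some $\pi\in\frac12\sigma^p+\frac12\Pi$ satisfies*
$$\sum_{j\in I_t(p)}\ \Pr_{x\sim\rho_j}\big[x\text{ is corrupt for }(\pi,f)\big]\le CtE.$$

*Proof.* We use induction on $t$. For $b\in\{0,1\}$, let $f^b(x)=f(x)$ if $x_1=b$, and let $f^b(x)=b$ otherwise. Then $\pi_f$ is the mixture of the deterministic rules $1$, $f^0$ and $f^1$ with weights $\frac12,\frac14,\frac14$.

We will choose $\tau^b\in\Pi$ and modes $(p,\beta_b)$, and set
$$\pi^b=\Gamma_{p,\beta_b}\tau^b,\qquad\pi=\tfrac12\sigma^p+\tfrac14\pi^0+\tfrac14\pi^1.$$
Each $\tau^b$ will put weight at least $1/2$ on $\sigma^{1-p}$. Call $j\in I_t(p)$ *protected* if $\sigma^{1-p}$ plays $\star$ at layer $j+1$ with probability at most $1/4$. Then $j+1$ is a wall for both $\tau^b$, so (10) applies. By Lemma C.1, all but $O(E)$ layers in $I_t(p)$ are protected.

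In each case below we identify *safe* states. At these states, for both $b$, the action $f^b(x)$ beats the other actions by at least $2^{-8}\lambda$ under $\tau^b$ in mode $(p,\beta_b)$.

**Case $t=1$.** Take $\tau^b=\sigma^{1-p}$ and $\beta_b=2b+2f(b)$. Then $\beta_b$ is even and $\mathbf 1\{\beta_b>2x_1+1\}=f^b(x)$. By (8) and (10), every state of a protected layer is safe.

**Case $t>1$.** Let $\tau^b$ be given by the induction hypothesis for the function $f(b,\cdot)$ and color $1-p$. Take $\beta_b=2b+1$. Declare $x$ safe if its layer is protected and $x'$ is not corrupt for $(\tau^{x_1},f(x_1,\cdot))$.

For $b\ne x_1$, equation (8) favors the action $b=f^b(x)$ by at least $\lambda$. For $b=x_1$, equation (9) shows that $\widetilde U^{\tau^b}(x')$ is within $2^{-8}$ of the interval
$$\frac{3+f(x)-x_2}{32}+[0,2^{-7}]=\vartheta(x)+\frac{2f(x)-1}{64}+[0,2^{-7}].$$
So (8) favors $f(x)=f^b(x)$ by at least $2^{-8}\lambda$. In both cases (10) handles action $\star$.

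**Summing the Errors.** At every state,
$$\mathrm{TV}\big(\pi(\cdot\mid x),\pi_f(\cdot\mid x)\big)\le\tfrac12\big(1-\sigma^p(1\mid x)\big)+\tfrac14\sum_b\big(1-\pi^b(f^b(x)\mid x)\big).$$
Integrate over the safe states and sum over layers. By Lemma C.1, the margin at safe states, and the regret bound, the total is $O(E)$. By Markov's inequality, the corrupt safe states have total mass $O(E)$.

Unprotected layers contribute another $O(E)$. When $t>1$, the remaining unsafe states contribute at most the *average* of the corruptions of $\tau^0$ and $\tau^1$. This is because $x_1$ and $x'$ are independent and uniform, and $j+1\in I_{t-1}(1-p)$. That average is at most $C(t-1)E$.

The hidden constants depend on neither $t$ nor $C$, so a sufficiently large $C$ closes the induction. ∎

### C.3 Proof of Theorem 5.1

Let $t=\lfloor L/(128CE)\rfloor$. If $t<6$, then $E=\Omega(H)$ and the theorem holds. Otherwise $6\le t\le L/2$, so $|I_t(1)|\ge L/4$. For every $f$ on $t$ bits, Lemma C.2 gives a policy in $\Pi$ whose corrupt fraction, averaged over the layers in $I_t(1)$, is at most $1/32$.

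By Lemma E.3, there is a family of at least $\exp(2^t/8)$ such functions with pairwise distances above $1/4$. At some layer $j\in I_t(1)$, the corrupt fraction averaged over this family is at most $1/32$. At least half of the family therefore has corrupt fraction at most $1/16$ at layer $j$.

Where two functions differ, their encodings are $1/4$ apart in total variation. Any two policies from this half thus satisfy
$$\mathrm{dist}_j\ge\Big(\frac14-\frac2{16}\Big)\Big(\frac14-2\cdot2^{-8}\Big)>10^{-4}.$$
Hence $\mathrm{Ent}(\Pi)\ge2^{t-3}-1$, and $\log_2(2+\mathrm{Ent}(\Pi))\ge t-3\ge t/2=\Omega(H/E)$. ∎

## D Proofs of Section 6

### D.1 Proof of Proposition 6.1

**Part 1.** Let $k=\lceil2mH/\alpha\rceil$. Consider the at most $(k+1)^m$ convex combinations of the rewards whose weights are multiples of $1/k$. Given a suffix, let the menu contain one greedy rule for each such reward and each candidate MDP.

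Every $r\in\mathcal R$ is within $m/k$ in sup norm of one of these rewards. The two action-value functions then differ by at most $Hm/k$. So the corresponding rule is within $2Hm/k\le\alpha$ of greedy for $r$ at every state.

**Part 2.** We follow the proof of Theorem 4.3 of Espinosa-Dice et al. (2025). Let $r_i$ and $\pi^i$ be the reward and policy of round $i$. The action values of $\pi^i$ at layer $h$ depend only on the suffix that was fixed when its layer-$h$ rule was selected. The performance difference lemma (Kakade & Langford, 2002) therefore gives
$$J(\pi_E,r_i)-J(\pi^i,r_i)\le\sum_h\Delta_h(\pi^i\mid\pi^i,r_i)\le H\epsilon_{\rm menu}+H\alpha.$$
The gains $r\mapsto J(\pi_E,r)-J(\pi^i,r)$ are linear and lie in $[-H,H]$. Averaging over rounds and applying Lemma E.4 proves the bound. ∎

For the rollout count, reset to $\rho_h$, take a uniform action, and follow the suffix. Importance weighting gives an unbiased estimate in $[0,|\mathcal A|H]$ of the value of each rule in the menu. Hoeffding's inequality and a union bound over the menu give the stated number.

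## E Useful Lemmas

**Theorem E.1** (Schnitger, 1983; Alwen et al., 2017). *For every $\gamma\in(0,1)$ there is $c>0$ such that, for all sufficiently large $N$:*

1. *Some $N$-vertex DAG of in-degree at most two is $(cN,\,cN^{1-\gamma})$-depth-robust.*
2. *Some $N$-vertex DAG of in-degree at most two is $(cN/\log N,\,cN)$-depth-robust.*

The first part is Schnitger's construction, combined with the in-degree reduction of Alwen et al. The second is due to Alwen et al., building on Erdős et al. (1975).

**Lemma E.2** (Noise Sensitivity; O'Donnell, 2014, Chapter 2). *Let $q$ be odd, and flip each coordinate of a uniform vector in $\{\pm1\}^q$ independently with probability $d$. The majority changes with probability $\frac12-\frac12\sum_{k\text{ odd}}w_k(1-2d)^k$, where $w_k\ge0$ is its Fourier weight at degree $k$. In particular, this probability is nondecreasing in $d\in[0,1]$.*

**Lemma E.3** (Gilbert–Varshamov). *The cube $\{0,1\}^n$ contains at least $e^{n/8}$ points with pairwise normalized distances above $1/4$.*

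**Lemma E.4** (Exponential Weights; Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). *With $m$ options and gains in $[-H,H]$, suitably tuned exponential weights has average regret at most $H\sqrt{2\ln m/n}$ over $n$ rounds.*
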